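# On the stable recovery of typical sparse representations beyond the spark bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $x$ be a noisy observation of $As_0$, where $A$ is an overcomplete dictionary and $s_0$ has $k$ non-zero entries. Babaie-Zadeh and Jutten proved that $s_0$ is stably recoverable when $k<\frac12\operatorname{spark}(A)$, with an error governed by the worst subdictionary of $2k$ atoms. This is essentially optimal if all signals must be recovered. In this paper we show that, outside a small set of signals, *the worst subdictionary of $2k$ atoms can be replaced by a random subdictionary of slightly more than $k$ atoms*. The result holds for every dictionary, for adversarial noise, and at all noise levels simultaneously. It makes no assumption on spark or coherence. When $k$ is proportional to the number of atoms, its constant does not depend on the dimensions. A converse shows that the resulting threshold is exact: *typical sparse representations are stably recoverable up to the same sparsity as if their supports were known*.

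**Index Terms.** Sparse recovery, overcomplete dictionaries, stability, random subdictionaries, selector processes.

## I. Introduction

Let $A$ be a real $n\times m$ dictionary, whose columns are called atoms, and suppose that we observe
$$x=As_0+w,\qquad \|w\|\le\varepsilon ,$$
where $s_0$ is sparse. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_0$ for the number of non-zero entries. An estimate of $s_0$ is stable if its error is at most proportional to $\varepsilon$. There are two settings in which one may ask for such an estimate:

1. **Known support:** least squares is stable exactly when the active atoms are well conditioned.
2. **Unknown support:** the estimate must also rule out exponentially many competing supports.

In the worst case, passing from the first setting to the second costs a factor of two in sparsity. We prove that for typical signals it does not lower the sparsity threshold at all, whatever the dictionary.

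Section II reviews earlier results and describes our contribution. Section III gives the main theorem for $\ell^0$ minimization. Section IV extends it to coefficients that may be arbitrarily small or large, including Gaussian ones. Section V proves the converse.

## II. Problem statement

### A. Uniqueness?

The spark of $A$ is the size of its smallest linearly dependent set of atoms. A representation with $\|s_0\|_0<\frac12\operatorname{spark}(A)$ is the unique sparsest one [3], [4]. For generic coefficients, uniqueness is known to persist well beyond this bound [7], [8]. Uniqueness alone, however, gives no uniform control of the noise amplification.

### B. Stability for every signal?

Donoho, Elad and Temlyakov [2] studied the program
$$(P_{0,\delta}):\qquad \text{minimize }\|s\|_0\quad\text{subject to}\quad\|x-As\|\le\delta ,$$
and proved its stability under a coherence condition. Let $q=\operatorname{spark}(A)-1$, and let $\sigma^{(j)}_{\min}$ be the least singular value over all subdictionaries of $j$ atoms. The coherence condition was removed in [1].

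**Theorem 1 (Babaie-Zadeh and Jutten [1]).** *If $k=\|s_0\|_0\le q/2$ and $\delta\ge\varepsilon$, every solution $\hat s$ of $P_{0,\delta}$ satisfies*
$$\|\hat s-s_0\|\le\frac{\delta+\varepsilon}{\sigma_{\min}^{(2k)}} .$$

Approximately sparse estimates are treated in [5]. Demanet and Nguyen [6] showed that $\varepsilon/\sigma^{(2k)}_{\min}$ is the minimax error over $k$-sparse vectors, up to an absolute factor. Any substantial improvement must therefore allow exceptional signals.

### C. Stability for most signals?

For incoherent dictionaries with unit-norm atoms, and for random supports and signs, $\ell^1$ methods succeed up to a sparsity of order $m/(\|A\|^2\log m)$ [7], [9].

The result closest to ours is due to Wu and Verdú [10, Theorem 6]. For signals with independent entries, a fraction $p$ of them non-zero, they obtained a decoder with a dimension-free Lipschitz constant at every rate $n/m>p$. Their matrix is drawn at random for this purpose, so their theorem does not say what a *given* dictionary can achieve.

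### D. Our contribution

We assume only that a random subdictionary, containing a fraction $p'$ of the atoms, is usually well conditioned. We prove that typical signals are then stably recoverable at **every** density $p<p'$, with a dimension-free constant. The same assumption at density $p$ is necessary.

The proofs borrow the following ideas. For binary codes, performance under erasures is known to constrain the weight distribution and the performance under errors [11]; Lemma 1 is a metric counterpart of this principle. Its proof adds a fixed set to a random one, as in [12], [13]. Section IV uses the selector theorem of Park and Pham [14], in the sharp form due to Pham [15].

## III. The main theorem

We use the following notation.

- For $U\subseteq[m]$, let $\sigma_{\min}(A_U)=\inf\{\|Av\|:\|v\|=1,\ \operatorname{supp}v\subseteq U\}$. It does not increase when $U$ grows. The restriction of $v$ to $U$ is $v_U$.
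- A *$t$-random* set contains each index independently with probability $t$.
- For $\sigma>0$ and $0<\eta\le1$, the dictionary is *$(t,\sigma,\eta)$-conditioned* if a $t$-random set $U$ satisfies $\mathbb P(\sigma_{\min}(A_U)<\sigma)\le\eta$. This property persists when $t$ decreases.

Throughout, $0<p<p'<1$, $B\ge1$, and $K$ is any number with $K\ge1+2\|A\|/\sigma$.

**Theorem 2 (Stability of $P_{0,\delta}$ for typical signals).** *Let $A$ be $(p',\sigma,\eta)$-conditioned. Let $s_0$ have a $p$-random support $S$. Given $S$, let its non-zero entries be independent, with densities at most $B$ and magnitudes in $[a,1]$, where $a>0$. Put*
$$\theta=\frac{p'-p}{1-p},\qquad c=\frac1{\log_2(2/\theta)},\qquad \kappa=\left[\frac B{a^2}\Big(\frac{14K}{\theta}\Big)^4\right]^{8/\theta}.$$
*With probability at least $1-10\eta^c$, the following holds for all $\varepsilon,\delta\ge0$ and all $\|w\|\le\varepsilon$. Let $\hat s$ have support $T$, with $|T|\le|S|$ and $\|x-A\hat s\|\le\delta$. If either* (i) $\|\hat s\|_\infty\le1$ *or* (ii) $\sigma_{\min}(A_T)\ge\sigma$, *then*
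$$\|\hat s-s_0\|\le\kappa\,\frac{\delta+\varepsilon}{\sigma}.\tag{1}$$

**Remark 1.** Let $\ell\le q$ and $p<p'<\ell/m$. By Hoeffding's inequality, $A$ is $(p',\sigma^{(\ell)}_{\min},\eta)$-conditioned with $\eta=e^{-2m(\ell/m-p')^2}$. Moreover $|S|\le\ell$ except with probability $\eta$, and then (ii) is automatic. Thus, for $\delta\ge\varepsilon$, the unmodified program $P_{0,\delta}$ has error at most $\kappa(\delta+\varepsilon)/\sigma_{\min}^{(\ell)}$ at sparsities approaching $\ell$. Theorem 1 gives this denominator only up to $\ell/2$.

**Remark 2.** If the constraint $\|s\|_\infty\le1$ is added to $P_{0,\delta}$, case (i) applies and the spark plays no role. For example, let $A=[I,\Phi]$, where $\Phi$ is the orthogonal Sylvester–Hadamard matrix and $n$ is a power of $4$. The spark is $2\sqrt n$, so Theorem 1 requires $k<\sqrt n$. By [16, Lemma 18], $A$ is $(p',2^{-1/2},o(1))$-conditioned for an absolute $p'>0$. Hence (1) holds at a sparsity proportional to $n$.

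**Remark 3.** Some condition like (i) or (ii) is needed. If $A$ has a null vector with at most $|S|$ non-zero entries, all its multiples are sparse enough and have the same residual.

We prepare the proof with two lemmas. In all lemmas we assume $\|A\|\le K-1$, and we call $U$ *good* if $\sigma_{\min}(A_U)\ge1$. For good $U$ and any $v$ we have $\|v_U\|\le\|Av\|+(K-1)\|v_{U^c}\|$, so
$$\|v\|\le\|Av\|+K\|v_{U^c}\|.\tag{2}$$
Also, for a $\theta$-random set $W$, a fixed set $J$ and any family $\mathcal F$ of sets,
$$\mathbb P(W\supseteq J,\ W\in\mathcal F)=\theta^{|J|}\,\mathbb P(W\cup J\in\mathcal F).\tag{3}$$

Fix $0<\theta<1$, a set $S$, and a non-empty family $\mathcal Y$ of subsets of $[m]$. This section needs only $\mathcal Y=\{\emptyset\}$. Call $W$ *safe* if $S\cup W\cup Y_1\cup Y_2$ is good for all $Y_1,Y_2\in\mathcal Y$. Lemmas 1–3 assume:

**(H)** A $\theta$-random set is safe with probability at least $1-\theta/4$.

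Let $\mathcal N(d,\rho,\tau)$ be the set of vectors $h$ such that
$$\|h\|\le\rho,\qquad\|Ah\|\le\tau\rho,\qquad\operatorname{supp}h\subseteq S\cup J\cup Y$$
for some $J$ with $|J|\le d$ and some $Y\in\mathcal Y$. The number of choices of $J$ grows with $m$, but the following covering bound does not.

**Lemma 1.** *Assume* (H)*, and let $\rho>0$ and $0<\tau\le1$. There is a set $Q\subseteq\mathcal N(d,\rho,\tau)$ such that every point of $\mathcal N(d,\rho,\tau)$ is within $4\tau\rho$ of $Q$, and*
$$|Q|\le4\theta^{-1-d}(2K/\tau)^{(1-\theta/2)d}.$$

*Proof.* It suffices to prove this bound for every finite subset $Q$ with pairwise distances greater than $4\tau\rho$, and then take a maximal one. For each $g\in Q$, fix sets $J(g)$ and $Y(g)$ as in the definition. Put $d_0=(1-\theta/2)d$. Let $\mathcal F$ consist of the sets $Z$ that contain a safe set $W_0$ with $|Z\setminus W_0|\le d_0$.

Let $W$ be $\theta$-random and $0<|J|\le d$. The variable $|J\cap W|/|J|$ lies in $[0,1]$ and has mean $\theta$, so it is at least $\theta/2$ with probability at least $\theta/2$. Together with (H), this gives $\mathbb P(W\cup J\in\mathcal F)\ge\theta/4$. The same bound holds for $J=\emptyset$. By (3),
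$$\mathbb P(W\supseteq J(g),\ W\in\mathcal F)\ge\theta^{d+1}/4\qquad(g\in Q).\tag{4}$$

Now fix $Z\in\mathcal F$ and a corresponding $W_0$. Let $g\ne g'$ in $Q$ satisfy $J(g),J(g')\subseteq Z$. Applying (2) to $g-g'$ and the good set $S\cup W_0\cup Y(g)\cup Y(g')$ gives
$$4\tau\rho<2\tau\rho+K\|(g-g')_{Z\setminus W_0}\|.$$
The restrictions of such points to $Z\setminus W_0$ are therefore $(2\tau\rho/K)$-separated. They lie in a ball of radius $\rho$ and dimension at most $d_0$. By comparing volumes, there are at most $(1+K/\tau)^{d_0}$ of them. Summing (4) over $Q$ now yields $|Q|\theta^{d+1}/4\le(2K/\tau)^{d_0}$. ∎

The exponent in Lemma 1 is smaller than $d$. This saving makes it unlikely that random coefficients agree with a nearly null vector.

**Lemma 2.** *Assume* (H)*. Let $s_i$, $i\in S$, be independent with densities at most $B$. Let $0<a\le1\le R$, and put*
$$\tau=\left(\frac{a^2\theta^4}{4800\,KBR^3}\right)^{8/\theta}.\tag{5}$$
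*Say that $s$ has a **collision of order $j$** if some $h\in\mathcal N((1+\theta/4)j,R\sqrt j,\tau)$ satisfies $h_i=s_i$ and $|s_i|\ge a$ for at least $j$ indices $i\in S$. For each integer $j\ge1$, this has probability at most $2^{-j}$.*

*Proof.* Since $(1-\theta/2)(1+\theta/4)\le1-\theta/4$, Lemma 1 gives a net $Q$, not depending on the $s_i$, with
$$|Q|\le(8K\theta^{-3})^j\,\tau^{-(1-\theta/4)j}.$$
Suppose that $h$ gives a collision, and take $g\in Q$ with $\|h-g\|\le4\tau R\sqrt j$. Put $\tau_1=12R\tau/\sqrt\theta\le a/2$. At most $\theta j/8$ indices satisfy $|h_i-g_i|>\tau_1$. Hence at least $j'=\lceil(1-\theta/8)j\rceil$ indices of $S$ satisfy both $|s_i-g_i|\le\tau_1$ and $|g_i|\ge a/2$.

For fixed $g$, at most $4R^2j/a^2$ indices have $|g_i|\ge a/2$. The event just described therefore has probability at most
$$\left(\frac{4eR^2j}{a^2j'}\cdot2B\tau_1\right)^{j'}\le\left(\frac{300BR^3}{a^2\theta}\right)^j\tau^{(1-\theta/8)j}.$$
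A union bound over $Q$ gives $(2400KBR^3a^{-2}\theta^{-4}\tau^{\theta/8})^j=2^{-j}$. ∎

*Proof of Theorem 2.* Rescale $A$ so that $\sigma=1$. Let $r=\lfloor\log(1/\eta)/\log(2/\theta)\rfloor$, so that $\eta\theta^{-r}\le2^{-r}\le2\eta^c$. If $r=0$ there is nothing to prove, so assume $r\ge1$.

For an independent $\theta$-random set $W$, the union $S\cup W$ is $p'$-random. By Markov's inequality, except with probability $4\cdot2^{-r}$ over $S$,
$$\mathbb P_W(S\cup W\text{ is not good})\le\theta^r/4 .$$
Fix such an $S$. Then (H) holds with $\mathcal Y=\{\emptyset\}$. Moreover, $S\cup J$ is good whenever $|J|\le r$, because $\mathbb P(W\supseteq J)\ge\theta^r$.

Apply Lemma 2 with $R=2K$, for which $1/\tau\le\kappa$. Except with probability $2^{-r}$, the vector $s_0$ has no collision of order greater than $r$. The total exceptional probability is at most $5\cdot2^{-r}\le10\eta^c$.

Let $h=s_0-\hat s$ and $j=|S\setminus T|\ge|T\setminus S|$. If $j\le r$, then $S\cup T$ is good and $\|h\|\le\|Ah\|$. Suppose that $j>r$. Using (2) with $U=S$ in case (i), and with $U=T$ in case (ii), we get
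$$\|h\|\le\|Ah\|+K\sqrt j .$$
If $\|Ah\|\le2K\tau\sqrt j$, then $\|h\|\le2K\sqrt j$. Since $h=s_0$ on $S\setminus T$, this would be a collision of order $j$. Hence $K\sqrt j<\|Ah\|/(2\tau)$, and so $\|h\|\le\|Ah\|/\tau$. In both cases (1) follows from $\|Ah\|\le\delta+\varepsilon$. ∎

## IV. A generalized stability theorem

The constant in Theorem 2 deteriorates as $a\to0$. Indeed, if $A$ has a short null vector, we can delete a few tiny entries of $s_0$ and add that vector. The result is equally sparse and has almost the same image. We now show that all such competitors can be excluded by requiring the estimate itself to be typical.

Let the entries of $s_0$ be independent. Each is zero with probability $1-p$, and is otherwise drawn from a density $\nu$ with
$$\nu\le B,\qquad\int e^{t^2}\nu(t)\,dt\le B.\tag{6}$$
After rescaling $s_0$, this covers every bounded sub-Gaussian density, and in particular the Bernoulli–Gaussian model.

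**Theorem 3 (Stability on a typical set).** *There are constants $c=c(p,p')>0$ and $\kappa=\kappa(p,p',B,K)$ with the following property. For every $(p',\sigma,\eta)$-conditioned dictionary $A$, there is a Borel set $\mathcal G\subseteq\mathbb R^m$ with $\mathbb P(s_0\notin\mathcal G)\le40\eta^c$ and*
$$\|s-s'\|\le\frac\kappa\sigma\,\|A(s-s')\|\qquad\text{for all }s,s'\in\mathcal G.\tag{7}$$
*Consequently, if $s_0\in\mathcal G$, every $\hat s\in\mathcal G$ with $\|x-A\hat s\|\le\delta$ satisfies* (1).

**Remark 4.** For $\delta\ge\varepsilon$, this applies to $P_{0,\delta}$ restricted to $\mathcal G$. As in [10], Kirszbraun's extension theorem also turns (7) into an estimator that does not know $\varepsilon$ and has error at most $\kappa\|w\|/\sigma$ on $\mathcal G$.

We need two more lemmas, one for large entries and one for small entries.

**Lemma 3.** *Assume* (H)*. Let $s_i$, $i\in S$, be independent with $\mathbb Ee^{s_i^2}\le B$. Say that $s$ has a **heavy collision of order $j$** if there are $h\in\mathcal N((1+\theta/4)j,R\sqrt j,1/(72K))$ and $I\subseteq S$ with*
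$$|I|\le j,\qquad h_I=s_I,\qquad\|s_I\|\ge R\sqrt j/(3K).$$
*There is $R=R(\theta,K,B)\ge1$ for which this has probability at most $2^{-j}$ for every integer $j\ge1$.*

*Proof.* Put $t=R/(9K)$, so that $\|s_I\|\ge3t\sqrt j$. Lemma 1 gives a net of radius $t\sqrt j/2$ and size at most $C_1^j$, where $C_1$ depends only on $\theta$ and $K$. Let $g$ be a net point within that distance of $h$. The set $M_g=\{i\in S:|g_i|\ge t/2\}$ has at most $324K^2j$ elements.

The entries of $s_I$ with $|s_i|\le t$ have total norm at most $t\sqrt j$. Those with $|s_i|>t$ and $i\notin M_g$ satisfy $|s_i|\le2|h_i-g_i|$, so they also have total norm at most $t\sqrt j$. Therefore $\|s_{M_g}\|\ge t\sqrt j$.

By Markov's inequality for $\exp\|s_{M_g}\|^2$ and a union bound, a heavy collision has probability at most $(C_1B^{324K^2}e^{-t^2})^j$. It remains to take $R$ large. ∎

A *cover* of a family $\mathcal H$ of subsets of a finite set is a family $\mathcal C$ such that every member of $\mathcal H$ contains a member of $\mathcal C$. The family $\mathcal H$ is *$\xi$-small* if it has a cover whose cost $\sum_{C\in\mathcal C}\xi^{|C|}$ is at most $1/2$.

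**Theorem 4 (Pham [15, Theorem 1.4]).** *There is an absolute constant $C_0\ge1$ with the following property. Suppose that $\mathcal H$ is not $\xi$-small, and that each $F\in\mathcal H$ carries a probability measure $\lambda_F$ supported on $F$. Let $z$ be a positive integer with $C_0z\xi\le1$, and let $V$ be $C_0z\xi$-random. Then, with probability at least $1-2^{-z-1}$, some $F\in\mathcal H$ satisfies $\lambda_F(V)\ge1-2^{-z}$.*

**Lemma 4.** *For $0<\omega<1$ there is $u=u(\omega,K)\in(0,1)$ with the following property. Let $r\ge1$ be an integer, let $V$ be $\omega$-random, and let $\Lambda\subseteq[m]$ satisfy*
$$\mathbb P_V\big(\sigma_{\min}(A_{\Lambda\cup V})<2\big)\le\omega^{3r}/4.\tag{8}$$
*Then there is a family $\mathcal D$ of subsets of $\Lambda^c$ such that:*

- *every $D\in\mathcal D$ has $|D|\ge r+1$, and $\sum_{D\in\mathcal D}u^{|D|}\le1$;*
- *$\Lambda\cup Y_1\cup Y_2\cup Y_3$ is good whenever no $Y_i$ contains a member of $\mathcal D$.*

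*Proof.* Choose a positive integer $z$ with $K2^{-z/2}\le1/2$, and put $\xi=\omega/(C_0z)$. For $C\subseteq\Lambda^c$ with $|C|\le3r$, let $\mathcal H_C$ consist of the sets $F\subseteq(\Lambda\cup C)^c$ for which $\Lambda\cup C\cup F$ is not good. We claim that $\mathcal H_C$ is $\xi$-small.

By (3) and (8), $\sigma_{\min}(A_{\Lambda\cup C\cup V})\ge2$ with probability at least $3/4$. In particular, $\Lambda\cup C$ is good. For each $F\in\mathcal H_C$, choose a unit vector $h$ supported on $\Lambda\cup C\cup F$ with $\|Ah\|<1$. Then $h_F\ne0$, and we set $\lambda_F(i)=h_i^2/\|h_F\|^2$ for $i\in F$.

If the claim failed, Theorem 4 would give an outcome $V$ and a set $F$ with both $\sigma_{\min}(A_{\Lambda\cup C\cup V})\ge2$ and $\|h_{F\setminus V}\|^2\le2^{-z}$. Applying (2) to $A/2$ would give $1\le\|Ah\|/2+K2^{-z/2}<1$. This proves the claim.

Let $\mathcal C$ be a cover of $\mathcal H_\emptyset$ of least cost. Suppose that some $C\in\mathcal C$ has $|C|\le3r$. Replace it by the sets $C\cup C'$, where $C'$ runs over a cover of $\mathcal H_C$ of cost at most $1/2$. The result still covers $\mathcal H_\emptyset$ and is cheaper, which is impossible. So every member of $\mathcal C$ has more than $3r$ elements.

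Let $\mathcal D$ consist of all sets $D\subseteq C$ with $C\in\mathcal C$ and $|D|\ge|C|/3$, and put $u=(\xi/2)^3$. Then
$$\sum_{D\in\mathcal D}u^{|D|}\le\sum_{C\in\mathcal C}2^{|C|}u^{|C|/3}\le\tfrac12 .$$
If $\Lambda\cup Y_1\cup Y_2\cup Y_3$ is not good, then $Y_1\cup Y_2\cup Y_3$ contains some $C\in\mathcal C$, and one of the $Y_i$ contains at least a third of $C$. ∎

To compare two signals through Lemma 4, we need one set $\Lambda$ that suits both. We draw $\Lambda$ from a law that depends smoothly on the signal.

*Proof of Theorem 3.* Rescale $A$ so that $\sigma=2$. Then $\|A\|\le K-1$.

**Step 1: constants.** Put $\omega=(p'-p)/2$, take $u$ from Lemma 4, and set
$$\theta=\frac{u^2}{32},\qquad\beta=\frac{\theta\omega(1-p')}{3B}.$$
Take $R=R(\theta,K,B/\beta)$ from Lemma 3, and set
$$\gamma=\frac{\theta}{4R^2},\qquad L=\frac2{\beta^3\gamma},\qquad a=\frac{u(1-p')e^{-L}}{4KB}.$$
Let $\tau$ be given by (5), with $B/\beta$ in place of $B$. Then $\tau\le1/(72K)$. All these constants depend only on $p,p',B,K$.

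Finally, put $c=1/(2\log_2(2/\omega^3))$ and $r=\lfloor\log(1/\eta)/\log(2/\omega^3)\rfloor$. Then $\eta\omega^{-3r}\le2^{-r}\le2\eta^{2c}$. The theorem is trivial if $r=0$, so assume $r\ge1$.

**Step 2: the auxiliary set.** Define
$$f(t)=\beta+(1-2\beta)\min(|t|/\beta,1).$$
This function takes values in $[\beta,1-\beta]$ and is $(1/\beta)$-Lipschitz. For $s\in\mathbb R^m$, let $\mathbb P_s$ be the law of a set $\Lambda$ containing each $i$ independently with probability $f(s_i)$. Write
$$S=\operatorname{supp}s,\qquad Y(s)=\{i:0<|s_i|<a\}.$$

In Steps 2 and 3, $s$ has the law of $s_0$, and $\Lambda$ is drawn from $\mathbb P_s$. Then $\Lambda$ is $p_0$-random for some $p_0\le p+\beta\le p+\omega$. Given $\Lambda$, the entries of $s$ are independent, and for $i\notin\Lambda$,
$$\mathbb P(i\in S\mid\Lambda)\le\frac{3B\beta}{1-p'}\le\theta,\qquad
\mathbb P(i\in Y(s)\mid\Lambda)\le\frac{2Ba}{1-p'}\le\frac u2e^{-L}.\tag{9}$$
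Given $(\Lambda,S)$, the entries on $S$ are independent, with densities bounded pointwise by $\nu/\beta$.

Call $\Lambda$ *sound* if it satisfies (8). Since $p_0+\omega\le p'$, Markov's inequality shows that $\Lambda$ is sound except with probability $4\cdot2^{-r}$.

For sound $\Lambda$, fix a family $\mathcal D_\Lambda$ from Lemma 4. Let $\mathcal Y_\Lambda$ consist of the sets containing no member of $\mathcal D_\Lambda$. This family is closed under taking subsets and includes all sets of size at most $r$. Any union of three of its members is good.

Call the pair $(s,\Lambda)$ *regular* if:

- (a) $\Lambda$ is sound;
- (b) $\mathbb P_W(S\cup W\notin\mathcal Y_\Lambda)\le\theta/4$ for an independent $\theta$-random $W$;
- (c) relative to $(S,\mathcal Y_\Lambda)$, the vector $s$ has no collision and no heavy collision of order $j>r/2$.

For sound $\Lambda$, (9) gives
$$\mathbb P(S\cup W\notin\mathcal Y_\Lambda\mid\Lambda)\le\sum_{D\in\mathcal D_\Lambda}(2\theta)^{|D|}\le(2\theta/u)^{r+1}\le\frac\theta4\,2^{-r}.$$
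So (b) fails with conditional probability at most $2^{-r}$. Conditions (a) and (b) depend only on $(\Lambda,S)$, and they imply both (H) and $S\in\mathcal Y_\Lambda$. When they hold, Lemmas 2 and 3 bound the conditional probability that (c) fails by $4\cdot2^{-r/2}$. Altogether,
$$\mathbb P\big((s,\Lambda)\text{ is not regular}\big)\le9\cdot2^{-r/2}.\tag{10}$$

**Step 3: the typical set.** For sound $\Lambda$, let $X(s,\Lambda)$ be the least size of a set $E\subseteq Y(s)$ with $Y(s)\setminus E\in\mathcal Y_\Lambda$. For other $\Lambda$, put $X=0$.

One possible $E$ is the union of a maximal family of disjoint members of $\mathcal D_\Lambda$ inside $Y(s)$. Summing over all disjoint families and using (9), we obtain, for sound $\Lambda$,
$$\mathbb E[e^{LX}\mid\Lambda]\le\prod_{D\in\mathcal D_\Lambda}\big(1+(u/2)^{|D|}\big)\le\exp(2^{-r-1})\le1+2^{-r}.\tag{11}$$

Let $\mathcal G$ be the set of vectors $s$ such that
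$$\mathbb P_s\big((s,\Lambda)\text{ is regular}\big)\ge\tfrac12,\qquad\mathbb E_s\big[e^{LX(s,\Lambda)}-1\big]\le\tfrac1{10}.$$
It is Borel, since collisions of either kind define closed subsets of $\mathbb R^S$. By (10), (11) and Markov's inequality,
$$\mathbb P(s_0\notin\mathcal G)\le18\cdot2^{-r/2}+10\cdot2^{-r}\le40\eta^c .$$

**Step 4: one auxiliary set for two signals.** Fix $s,s'\in\mathcal G$ and put $h=s-s'$. By independence,
$$\sum_\Lambda\frac{\mathbb P_s(\Lambda)^2}{\mathbb P_{s'}(\Lambda)}
=\prod_i\left(1+\frac{(f(s_i)-f(s_i'))^2}{f(s_i')(1-f(s_i'))}\right)\le e^{2\|h\|^2/\beta^3}=e^{L\gamma\|h\|^2}.$$
Let $\mathcal E=\{\Lambda:X(s',\Lambda)>\gamma\|h\|^2\}$. On $\mathcal E$ we have $X\ge1$, and hence $e^{LX}-1\ge\frac12e^{L\gamma\|h\|^2}$. Since $s'\in\mathcal G$, it follows that $\mathbb P_{s'}(\mathcal E)\le\frac15e^{-L\gamma\|h\|^2}$. The Cauchy–Schwarz inequality then gives $\mathbb P_s(\mathcal E)\le5^{-1/2}<\frac12$.

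Since $s\in\mathcal G$, there are therefore sets $\Lambda$ and $E\subseteq Y(s')$ such that
$$(s,\Lambda)\text{ is regular},\qquad|E|\le\gamma\|h\|^2,\qquad Y:=Y(s')\setminus E\in\mathcal Y_\Lambda.\tag{12}$$

**Step 5: conclusion.** Suppose that $h\ne0$ and $\|Ah\|\le\tau\|h\|$. Define
$$I=\{i:|s_i|\ge a,\ s_i'=0\},\qquad J=\{i:|s_i'|\ge a,\ s_i=0\}.$$
By symmetry we may assume $|I|\ge|J|$. Take $\Lambda,E,Y$ from (12).

The vector $h$ is supported on $S\cup J\cup E\cup Y$. The set $S\cup Y$ is good, and $|h_i|<a$ on $E\setminus S$. By (2),
$$\|h\|\le\tau\|h\|+K\|h_J\|+Ka\sqrt\gamma\,\|h\|\le\tfrac12\|h\|+K\|h_J\|.$$
Thus $\|h\|\le2K\|h_J\|$. This argument did not use $|I|\ge|J|$, so exchanging $s$ and $s'$ also gives
$$\|h\|\le2K\|h_I\|=2K\|s_I\|.\tag{13}$$
In particular, $I\ne\emptyset$.

Let $j=\max\{|I|,\lceil\|h\|^2/R^2\rceil\}$. Then $\|h\|\le R\sqrt j$ and $|J\cup E|\le(1+\theta/4)j$, so
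$$h\in\mathcal N\big((1+\theta/4)j,\ R\sqrt j,\ \tau\big).$$
If $|J\cup E|\le r$, then $h$ is supported on a union of three members of $\mathcal Y_\Lambda$, which contradicts $\|Ah\|<\|h\|$. Hence $j>r/2$.

If $j=|I|$, then $h$ gives a collision of order $j$. Otherwise $j\ge2$ and $\|h\|^2>R^2(j-1)\ge R^2j/2$. In that case (13) gives $\|s_I\|\ge R\sqrt j/(3K)$, so $h$ gives a heavy collision of order $j$. Both alternatives contradict regularity.

Therefore $\|Ah\|\ge\tau\|h\|$ for all $s,s'\in\mathcal G$, which is (7) with $\kappa=2/\tau$. ∎

## V. The threshold is exact

We keep the signal model of Section IV.

**Theorem 5 (Converse).** *Let $\mathcal G$ be a Borel set with $\mathbb P(s_0\notin\mathcal G)\le\eta$. Suppose that estimators $\Delta_\varepsilon$ satisfy*
$$\|\Delta_\varepsilon(As+w)-s\|\le\varepsilon/\sigma\qquad\text{for all }s\in\mathcal G,\ \varepsilon>0,\ \|w\|\le\varepsilon.\tag{14}$$
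*Then $A$ is $(p,\sigma,\eta)$-conditioned.*

*Proof.* Let $s,s'\in\mathcal G$. Apply (14) to the observation $A(s+s')/2$, and let $\varepsilon$ decrease to $\|A(s-s')\|/2$. This gives $\|A(s-s')\|\ge\sigma\|s-s'\|$.

If $\mathbb P(s_0\in\mathcal G\mid\operatorname{supp}s_0=S)>0$, then $\mathcal G\cap\mathbb R^S$ has positive Lebesgue measure in $\mathbb R^S$. By Steinhaus's theorem, its difference set contains a neighborhood of the origin, so $\sigma_{\min}(A_S)\ge\sigma$. The remaining supports have total probability at most $\eta$. ∎

Consider now a sequence of dictionaries with bounded spectral norms, and a fixed density $\nu$ satisfying (6). Let $p_{\rm cond}$ be the supremum of those $p$ for which the dictionaries are $(p,\sigma,o(1))$-conditioned for some fixed $\sigma>0$. This is the stability threshold when the support is known. Let $p_{\rm stab}$ be the supremum of those $p$ for which (14) is achievable, with some fixed $\sigma>0$, on sets of probability $1-o(1)$.

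**Corollary 6.** *For every such sequence, $p_{\rm stab}=p_{\rm cond}$.*

*Proof.* Theorem 3 with $\delta=\varepsilon$ gives $p_{\rm stab}\ge p_{\rm cond}$. Theorem 5 gives the reverse inequality. ∎

**Remark 5.** Let the entries of $\sqrt nA$ be independent copies of a variable with mean zero, variance one and finite fourth moment, and let $n/m\to\alpha\in(0,1)$. By the Bai–Yin law [17], $\|A\|\to1+\alpha^{-1/2}$ in probability. Likewise $\sigma_{\min}(A_U)\to1-\sqrt{p'/\alpha}$ for a $p'$-random $U$ with $p'<\alpha$. Hence, with probability tending to one over $A$, Theorem 3 gives dimension-free stability at any given $p<\alpha$. Every such ensemble thus attains the optimal rate of [10].

## VI. Conclusion

The bound $\frac12\operatorname{spark}(A)$ and the constant $\sigma^{(2k)}_{\min}$ describe the least favorable signals. We have shown that for typical signals, even under adversarial noise, stability is decided by random subdictionaries of essentially the size of the support. This identifies the exact stability threshold of every bounded sequence of dictionaries.

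The results concern what is recoverable, and they do not provide a fast algorithm. Our constants are independent of the dimensions, but they are large and grow quickly as $p'-p\to0$. We have not determined their optimal size.

## References

[1] M. Babaie-Zadeh and C. Jutten, "On the stable recovery of the sparsest overcomplete representations in presence of noise," *IEEE Trans. Signal Process.*, vol. 58, 2010; arXiv:1006.0304.

[2] D. L. Donoho, M. Elad and V. Temlyakov, "Stable recovery of sparse overcomplete representations in the presence of noise," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[3] D. L. Donoho and M. Elad, "Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization," *Proc. Natl. Acad. Sci.*, vol. 100, 2003.

[4] R. Gribonval and M. Nielsen, "Sparse representations in unions of bases," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[5] M. Babaie-Zadeh, C. Jutten and H. Mohimani, "On the error of estimating the sparsest solution of underdetermined linear systems," arXiv:1112.0789.

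[6] L. Demanet and N. Nguyen, "The recoverability limit for superresolution via sparsity," arXiv:1502.01385.

[7] J. A. Tropp, "On the conditioning of random subdictionaries," *Appl. Comput. Harmon. Anal.*, vol. 25, 2008.

[8] J. A. Tropp, "The sparsity gap: Uncertainty principles proportional to dimension," arXiv:1003.0415.

[9] E. J. Candès and Y. Plan, "Near-ideal model selection by $\ell_1$ minimization," *Ann. Statist.*, vol. 37, 2009.

[10] Y. Wu and S. Verdú, "Optimal phase transitions in compressed sensing," *IEEE Trans. Inf. Theory*, vol. 58, 2012; arXiv:1111.6822.

[11] J. Hązła, A. Samorodnitsky and O. Sberlo, "On codes decoding a constant fraction of errors on the BSC," *Proc. STOC*, 2021.

[12] R. Alweiss, S. Lovett, K. Wu and J. Zhang, "Improved bounds for the sunflower lemma," *Ann. of Math.*, vol. 194, 2021.

[13] K. Frankston, J. Kahn, B. Narayanan and J. Park, "Thresholds versus fractional expectation-thresholds," *Ann. of Math.*, vol. 194, 2021.

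[14] J. Park and H. T. Pham, "On a conjecture of Talagrand on selector processes and a consequence on positive empirical processes," *Ann. of Math.*, vol. 199, 2024.

[15] H. T. Pham, "A sharp version of Talagrand's selector process conjecture, with applications to rounding fractional covers and Bernoulli Sudakov minoration," arXiv:2412.03540.

[16] J. A. Tropp, "On the linear independence of spikes and sines," *J. Fourier Anal. Appl.*, vol. 14, 2008; arXiv:0709.0517.

[17] Z. D. Bai and Y. Q. Yin, "Limit of the smallest eigenvalue of a large dimensional sample covariance matrix," *Ann. Probab.*, vol. 21, 1993.
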